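\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Hearing the degree sequence of a random graph]{Hearing the degree sequence of a random graph from the moments of its normalized Laplacian}
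\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The normalized Laplacian of the configuration model obeys the semicircle law, whatever the degrees are, once the minimum degree $\delta$ is much larger than the square root of the average degree $\omega$. We ask how much of the degree sequence can still be recovered from the eigenvalues of one sample. Assume a quantitative irregularity condition on the degrees, and let $\eps=\omega/\delta^2$ be polynomially small in $n$. We show that the inverse moment $n^{-1}\sum_i(\delta/d_i)^j$ can be estimated with error $O(n^{-1/2}+(n\eps^j)^{-1})$. Conversely, two sequences with the same sum whose inverse moments agree beyond these precisions cannot be told apart by symmetric polynomials of bounded degree in the eigenvalues. In this sense, for degrees of order $n^\alpha$, the moments with $j<1/\alpha$ can be heard and those with $j>1/\alpha$ cannot. The proof also gives a joint central limit theorem for finite-$n$ versions of the free cumulants of the spectrum, in which the $2k$-th one has variance of order $1+n\eps^k$.
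\end{abstract}

\maketitle

\section{Introduction}

\subsection{Backgrounds}

The eigenvalues of a random $d$-regular graph follow the Kesten--McKay law for fixed $d$ \cite{Mc} and the semicircle law for growing $d$ \cite{TVW}. For unequal degrees, the choice of matrix matters. The limiting spectrum of the adjacency matrix depends on the degree distribution through a free multiplicative convolution \cite{DLZ}. The normalized Laplacian behaves differently. Wang, Li and Huang \cite{WLH} proved that in the configuration model its rescaled spectrum tends to the semicircle law whenever the minimum degree is much larger than the square root of the average degree. For prescribed expected degrees, see \cite{CLV,CCZ}.

Thus the limit forgets the degrees. We ask what the spectrum of one large sample remembers. The answer is a sequence of thresholds: as the graph gets denser, the inverse moments of the degree sequence disappear from the spectral moments one at a time, starting with the highest.

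The closest result that we know is due to Dogon and Maor \cite{DM}. For bounded degrees, they show that the fourth moment of the limiting spectrum exceeds the Kesten--McKay value by an explicit function of the mean inverse degree. This is the first of the signals that we use. To decide whether a signal can be detected, one also needs the fluctuations. Central limit theorems for linear eigenvalue statistics are known for sparse matrices with independent entries \cite{ST,BGM,ZZ} and for regular graphs of slowly growing degree \cite{DJPP,Jo}. Local statistics of configuration models with bounded average degree are treated in \cite{BR,Ja}. For independent entries, Lee \cite{Lee} and Huang and Yau \cite{HY} found a hierarchy of random corrections to the spectral edge, which resembles the hierarchy of variances below. Zhu and Zhu \cite{ZZ} found transitions at average degree $n^{1/m}$ for the uncentered adjacency matrix. Those are caused by the mean of the matrix, which is removed here. To our knowledge, neither the inverse problem nor the fluctuations had been treated for growing, unequal, prescribed degrees.

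\subsection{Preliminaries}

Let $\bd=(d_1,\dots,d_n)$ be positive integers with even sum $D$, and put $\omega=D/n$. Give vertex $i$ a set of $d_i$ half-edges, and let $\cP$ be a uniform perfect matching of all half-edges. Let $A$ be the adjacency matrix of the resulting multigraph, with loops counted twice, and let $\Delta=\operatorname{diag}(d_i)$. The matrix studied in \cite{WLH} is
\[
M=\sqrt{\omega}\,\Delta^{-1/2}\Big(A-\frac{\bd\bd^{\top}}{D-1}\Big)\Delta^{-1/2}.
\]
The unit vector $\bv=(\sqrt{d_i/D})_i$ is an eigenvector with the deterministic eigenvalue $-\sqrt\omega/(D-1)$. We write $M_0$ for the restriction of $M$ to $\bv^\perp$. Its eigenvalues are the numbers $\sqrt\omega(1-\lambda)$, where $\lambda$ runs over the spectrum of $I-\Delta^{-1/2}A\Delta^{-1/2}$ with one zero removed. A \emph{spectral polynomial} is a real symmetric polynomial in the eigenvalues of $M_0$. Its coefficients may depend on $n$ in any way.

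Let $0<\delta\le\min_i d_i$, and define
\[
\eps=\frac{\omega}{\delta^2},\qquad \beta=\frac{\delta}{\omega},\qquad h_j=\frac1n\sum_{i=1}^n\Big(\frac{\delta}{d_i}\Big)^j .
\]
The numbers $\beta$ and $h_j$ lie in $(0,1]$. The hypothesis of \cite[Theorem 1.1]{WLH} is $\eps\to0$. We always have $h_1\ge\beta$, with equality only for regular sequences. For a constant $c>0$, let
\[
\cD=\cD(n,D,\delta,c)=\Big\{\bd:\ \sum_i d_i=D,\quad \min_i d_i\ge\delta,\quad h_1-\beta\ge c\Big\}.
\]
The last condition is our irregularity assumption. It says that the harmonic mean of the degrees is $O(\delta)$ and is smaller than their arithmetic mean by a constant factor. For example, it holds with $c=1/12$ if half of the degrees equal $\delta$ and the other half have a common value at least $2\delta$. We never assume an upper bound on the degrees.

All limits are as $n\to\infty$, and $D,\delta,\bd$ may depend on $n$. Unless stated otherwise, implied constants depend only on $c$ and on fixed indices such as $j,J,K$. We write $\kappa$ for joint cumulants, $\kappa_l(X)$ for the $l$-th cumulant of $X$, and $\|X\|_2=(\E X^2)^{1/2}$.

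\subsection{Main Results}

The precision with which $h_j$ can be heard is
\[
\eta_j=\frac1{\sqrt n}+\frac1{n\eps^j}.
\]

\begin{theorem}[Estimation]\label{t:est}
Fix $c>0$ and $J\ge1$, and suppose that $\eps\to0$. There are estimators $\hat h_1,\dots,\hat h_J$, depending only on $n,D,\delta,c$ and $\Tr M,\dots,\Tr M^{4J}$, such that uniformly over $\bd\in\cD$,
\[
\|\hat h_j-h_j\|_2=O\big(\eta_j+\eps^{J+1-j}\big),\qquad 1\le j\le J.
\]
In particular, $\hat h_j$ is consistent if $n\eps^j\to\infty$, and its error is $O(\eta_j)$ if $n\eps^{J+1}\le1$.
\end{theorem}

In the next theorem, primes refer to a second degree sequence $\bd'$.

\begin{theorem}[Testing]\label{t:test}
Fix $c>0$, suppose that $\eps\to0$, and let $\bd,\bd'\in\cD$.
\begin{enumerate}
\item Suppose that $h_j-h_j'=o(\eta_j)$ for every fixed $j$. Then for all spectral polynomials $f,f_1,\dots,f_m$ of bounded degree, with $m$ fixed,
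\[
|\E f-\E' f|\le o(1)\sqrt{\Var f},\qquad
\p(f_1>0,\dots,f_m>0)-\p'(f_1>0,\dots,f_m>0)\to0 .
\]
\item Suppose that $\eps\le n^{-\alpha}$ for a fixed $\alpha>0$, and that $|h_j-h_j'|/\eta_j\to\infty$ for some fixed $j$. Then some spectral polynomial $f$ of bounded degree satisfies $\p(f>0)\to1$ and $\p'(f>0)\to0$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Sharpness for each moment]\label{c:sharp}
Suppose that $\eps\to0$, that $\delta$ is an integer, $\omega\ge2\delta$ and $c\le1/10$. Fix $j$, and let $1/n\le r_n\le1$ with $r_n=o(\eta_j)$. Then for large $n$ there are $\bd,\bd'\in\cD$ with $|h_j-h_j'|\asymp r_n$ for which the conclusions of Theorem \ref{t:test}(1) hold.
\end{corollary}

For example, let $\omega=2\delta\asymp n^\alpha$, so that $\eta_j\asymp n^{-1/2}+n^{j\alpha-1}$. If $\alpha\le1/(2j)$, the eigenvalues give $h_j$ to the same order of precision as $n$ independent draws from the degree distribution would. If $1/(2j)<\alpha<1/j$, they give it at the slower rate $n^{j\alpha-1}$. If $\alpha>1/j$, spectral polynomials of bounded degree can miss a change of constant size in $h_j$. At the other extreme, if $\eps\to0$ and $\omega=n^{o(1)}$, every $h_j$ can be estimated consistently.

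\begin{remark}
The negative statements concern spectral polynomials of bounded degree. We prove no lower bound for arbitrary functions of the exact eigenvalues. These also carry arithmetic information, since $\Tr(\Delta^{-1}A)^k$ is a rational number whose denominator is built from the degrees. As in \cite{WLH}, the graph is not conditioned to be simple.
\end{remark}

The proofs rest on a choice of coordinates for the spectrum. Let $u$ be uniform on the unit sphere of $\bv^\perp$, independent of $\cP$. Define $R_1,R_2,\dots$ by the identity of power series
\begin{equation}\label{e:defR}
I(s):=\E_u\exp\Big(\frac{ns}{2}\langle u,Mu\rangle\Big)=\exp\Big(\sum_{k\ge1}\frac{R_k}{2k}s^k\Big).
\end{equation}
Each $R_k$ is a spectral polynomial of degree $k$, and $R_1,\dots,R_K$ carry the same information as the first $K$ traces (Lemma \ref{l:traces}). The ratio $R_k/n$ is a finite-$n$ version of the $k$-th free cumulant of the eigenvalue distribution \cite{GM}, although we will not use this. The next theorem needs no irregularity assumption.

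\begin{theorem}[Cumulant expansion]\label{t:exp}
Let $\bk=(k_1,\dots,k_l)$ be positive integers with sum $K$. There is a polynomial $a_\bk$ in $\eps,\beta,h_1,h_2,\dots$, with coefficients depending only on $\bk$, such that uniformly over all degree sequences with $\eps\le1$,
\begin{equation}\label{e:exp}
\kappa(R_{k_1},\dots,R_{k_l})=n\one_{\bk=(2)}+n\,a_\bk+g_\bk+O\big(\sqrt\eps+n^{-1}\big).
\end{equation}
Here $g_{(k)}=-1$ for even $k$, $g_{(k,k)}=2k$ for all $k$, and $g_\bk=0$ otherwise. Moreover:
\begin{enumerate}
\item $a_\bk=0$ unless all $k_i$ are even.
\item Every monomial of $a_\bk$ is divisible by $\eps^{\lceil K/4\rceil}$. Every monomial containing $h_j$ is divisible by $\eps^j$.
\item The coefficient $\theta_j$ of $\eps^j$ in $a_{(4j)}$ is a polynomial in $\beta,h_1,\dots,h_j$, and
\[
\frac{\partial\theta_j}{\partial h_j}=2\,(2j-1)!!\,(h_1-\beta)^j .
\]
\end{enumerate}
\end{theorem}

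Put $\sigma_k=1+\sqrt n\,\eps^{k/4}$ for even $k$, $\sigma_k=1$ for odd $k$, and $X_k=(R_k-\E R_k)/\sigma_k$.

\begin{theorem}[Fluctuations]\label{t:clt}
Fix $c>0$ and $K\ge1$, suppose that $\eps\to0$, and let $\bd\in\cD$. The eigenvalues of the covariance matrix of $(X_1,\dots,X_K)$ stay bounded away from $0$ and $\infty$, and all joint cumulants of order at least three tend to $0$. In particular,
\[
\Var R_{2k}\asymp1+n\eps^k,\qquad \Var R_{2k-1}\asymp 1 .
\]
Furthermore, if $f_n$ are nonconstant real polynomials of bounded degree, then $\Tr f_n(M)$, centered and divided by its standard deviation, converges in distribution to $N(0,1)$.
\end{theorem}

Thus the even coordinates reach the constant scale of GOE fluctuations one at a time, at the thresholds $n\eps^k\asymp1$. Regular graphs have no such hierarchy (Remark \ref{r:regular}).

\subsection{Proof Ideas and Difficulties}

There are three difficulties. First, $h_j$ affects the traces only at order $n\eps^j$, while an even trace has fluctuations of order $\sqrt{n\eps}$ and contains larger terms involving $h_1,\dots,h_{j-1}$. These have to be cancelled to all orders. The spherical average in \eqref{e:defR} does this, essentially because $|u|^2$ is constant. Reading fluctuations from a multivariate transform of this kind follows the approach of Bufetov and Gorin \cite{BG}. Related invariants are used for lower bounds against low-degree polynomials in \cite{KMW}.

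Second, the edges are dependent. We write the average over the matching exactly as a Gaussian average with a random variance. This is a formal power series version of the decoupling used in replica calculations for sparse matrices \cite{RB}, with an integer number of replicas. The cumulants become finite sums of diagrams. The terms of order $n$ are trees, and counting their edges gives the powers of $\eps$.

Third, Theorem \ref{t:test}(1) needs a lower bound on the variance in every direction. We obtain it from a weighted count of paths with $k$ edges, which is asymptotically uncorrelated with all traces of order less than $2k$.

\section{Proof of Theorem \ref{t:exp}}

Throughout this section $\eps\le1$. Put
\[
b=\omega^{-1/2}=\beta\sqrt\eps,\qquad \tau_i=\frac{\sqrt\omega}{d_i},\qquad \rho_j=\frac1n\sum_i\tau_i^j .
\]
Then $d_i\tau_i=1/b$, $D=n/b^2$, $\rho_{-1}=1/b$, $\rho_0=1$, and $\rho_j=h_j\eps^{j/2}$ for $j\ge1$. We give $b$ \emph{weight} $1$ and $\rho_j$ weight $j$. A polynomial in $b,\rho_1,\rho_2,\dots$ that is homogeneous of weight $W$ equals $\eps^{W/2}$ times the same polynomial in $\beta,h_1,h_2,\dots$.

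\subsection{Two Scale Variables}

Some of our random variables are formal, meaning that only their moments are specified. We use Wick's formula and two identities for cumulants. All three are algebraic and hold for formal variables.

The \emph{product formula} \cite{LS} computes the joint cumulant of several products. One sums over all partitions of the factors into blocks that connect all the products, and each partition contributes the product of the joint cumulants of its blocks. The \emph{conditioning formula} \cite{Br} is
\[
\kappa(V_1,\dots,V_l)=\sum_{\pi}\kappa\big(\kappa(V_i:i\in B\mid U):B\in\pi\big),
\]
where $\pi$ runs over the partitions of $\{1,\dots,l\}$.

Let $Y$ and $U$ be formal variables with moments
\[
\E Y^k=\prod_{i=0}^{k-1}\Big(1-\frac{2i+1}{D}\Big)^{-1},\qquad
\E U^k=\prod_{i=0}^{k-1}\Big(1+\frac{2i-1}{n}\Big)^{-1}.
\]
A given set of $k$ disjoint pairs of half-edges is contained in $\cP$ with probability $D^{-k}\E Y^k$. If $\xi$ is a standard Gaussian vector in $\bv^\perp$ and $F$ is a homogeneous polynomial of degree $2k$, polar coordinates give
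\begin{equation}\label{e:sphere}
\E F(\sqrt n\,u)=\E U^k\cdot\E F(\xi).
\end{equation}
So, as far as moments are concerned, $\sqrt n\,u$ is a Gaussian vector with covariance $U(I-\bv\bv^\top)$.

We call a rational function \emph{regular} if it has no pole at $0$. The following lemma is of a standard type (see \cite{Fe}), and we prove it in Appendix \ref{a:scale}.

\begin{lemma}\label{l:scale}
We have $\kappa_l(Y)=D^{1-l}y_l(1/D)$ with $y_l$ regular, $y_1(0)=1$ and $y_2(0)=2$. The joint cumulant of $l$ fixed monomials in independent copies of $U$ is $n^{1-l}$ times a regular function of $1/n$.
\end{lemma}

\begin{lemma}\label{l:traces}
Let $t_k=n^{-1}\Tr M_0^k$. Then $R_k/n=(\E U^k)\,t_k+P_{k,n}(t_1,\dots,t_{k-1})$, where $P_{k,n}$ is a polynomial whose coefficients depend only on $k,n$ and are bounded in $n$. It is homogeneous of degree $k$ when $t_i$ has degree $i$. The inverse relations have the same form, with leading coefficient $1/\E U^k$.
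\end{lemma}

\begin{proof}
By \eqref{e:sphere}, $I(s)=\E_U\det(1-UsM_0)^{-1/2}=\E_U\exp\big(n\sum_k t_kU^ks^k/2k\big)$. Expand the logarithm in cumulants with respect to $U$. The $l$-th term carries a factor $n^l$, and its cumulants are $O(n^{1-l})$ by Lemma \ref{l:scale}. This gives the first claim. The system is triangular and $\E U^k\to1$, which gives the second.
\end{proof}

\subsection{Expansion of the Generating Function}

Take $K$ variables $s_1,\dots,s_K$, and let $p_k=\sum_\mu s_\mu^k$. Set $Z=\E\prod_{\mu=1}^KI(s_\mu)$. By \eqref{e:defR},
\begin{equation}\label{e:logZ}
\log Z=\sum_{l\ge1}\frac1{l!}\sum_{k_1,\dots,k_l}\kappa(R_{k_1},\dots,R_{k_l})\prod_{i=1}^l\frac{p_{k_i}}{2k_i}.
\end{equation}
Since $p_1,\dots,p_K$ are algebraically independent, the cumulant in \eqref{e:exp} is a fixed linear combination of the coefficients of $\log Z$ in total degree $K$. All series below are formal, and all estimates are meant coefficient by coefficient.

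Let $u^1,\dots,u^K$ be independent copies of $u$, and put $\psi_i^\mu=\sqrt{n\tau_i}\,u_i^\mu$. For a nonzero multi-index $\br=(r_1,\dots,r_K)$, write $|\br|=\sum r_\mu$, $\br!=\prod r_\mu!$, $s^\br=\prod s_\mu^{r_\mu}$ and $\psi_i^\br=\prod(\psi_i^\mu)^{r_\mu}$. Call $\br$ \emph{even} if all its coordinates are even, and let $\be_\mu$ be the unit multi-indices. Define
\[
S_\br=\frac1n\sum_{i=1}^n\tau_i^{-1}\psi_i^\br .
\]
Since $u^\mu$ is a unit vector orthogonal to $\bv$,
\begin{equation}\label{e:lowS}
S_{\be_\mu}=0,\qquad S_{2\be_\mu}=1,\qquad S_{\be_\mu+\be_\nu}=\langle u^\mu,u^\nu\rangle .
\end{equation}
Let $\gamma_\br$ be formal variables which, given $Y$, are independent centered Gaussians with variances $Ys^\br/(n\,\br!)$. The family $(Y,\gamma)$ is independent of the $u^\mu$. If $\gamma_\br$ is given degree $|\br|/2$, expectation preserves degree, so each coefficient below involves finitely many terms.

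\begin{proposition}\label{p:rep}
We have $Z=\E\exp(nH)$, where
\[
H=\sum_{m\ge1}\frac{(-b)^{m-1}}{m}\sum_{\br_1,\dots,\br_m\ne0}\gamma_{\br_1}\cdots\gamma_{\br_m}\,S_{\br_1+\dots+\br_m}.
\]
\end{proposition}

\begin{proof}
For a half-edge $x$ at vertex $i$, write $\psi_x=\psi_i$. Since $u^\mu\perp\bv$, we have $\frac n2\langle u^\mu,Mu^\mu\rangle=\sum_{\{x,y\}\in\cP}\psi_x^\mu\psi_y^\mu$. Hence
\[
Z=\E\prod_{\{x,y\}\in\cP}(1+L_{xy}),\qquad L_{xy}=\sum_{\br\ne0}\frac{s^\br}{\br!}\psi_x^\br\psi_y^\br .
\]
Expanding the product and averaging over $\cP$ gives $\sum_\fm\E(Y/D)^{|\fm|}\prod_{\{x,y\}\in\fm}L_{xy}$, summed over all partial matchings $\fm$. Given $Y$ and $\psi$, the variables $\chi_x=b\sum_\br\gamma_\br\psi_x^\br$ are Gaussian with covariance $(Y/D)L_{xy}$. By Wick's formula, $Z=\E\prod_x(1+\chi_x)$. Finally,
\[
\log\prod_x(1+\chi_x)=\sum_i\frac1{b\tau_i}\log\Big(1+b\sum_\br\gamma_\br\psi_i^\br\Big)=nH. \qedhere
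\]
\end{proof}

\subsection{Bounds}

\begin{lemma}\label{l:blocks}
\begin{enumerate}
\item The cumulant $\kappa(\gamma_{\br_1},\dots,\gamma_{\br_l})$ vanishes for odd $l$. For even $l$ it equals
\[
n^{1-l}\,b^{\,l-2}\,y_{l/2}(1/D)\sum_{\text{pairings}}\ \prod_{\{i,i'\}}\one_{\br_i=\br_{i'}}\frac{s^{\br_i}}{\br_i!}.
\]
\item Suppose that all $|\br_i|\ge2$. The cumulant $\kappa(S_{\br_1},\dots,S_{\br_l})$ vanishes unless $\sum_i\br_i$ is even. It equals $n^{1-l}$ times a polynomial in $b,\rho_1,\rho_2,\dots$ that is homogeneous of weight $\sum_i(|\br_i|/2-1)$ and whose coefficients are regular functions of $1/n$.
\item Suppose that all $\br_i$ are even with $|\br_i|=4$. Then the coefficient of the monomial $\rho_l$ in this polynomial tends to $\kappa(\zeta^{\br_1},\dots,\zeta^{\br_l})$, where $\zeta$ is a standard Gaussian vector in $\mathbb R^K$. For $l=1$, the whole polynomial tends to $\rho_1\E\zeta^{\br_1}$.
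\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from the conditioning formula, Lemma \ref{l:scale} and $D=n/b^2$.

By \eqref{e:sphere}, we may compute as if, given independent copies $U_1,\dots,U_K$ of $U$, the vectors $\psi^\mu$ were independent centered Gaussians with covariances
\[
\E[\psi_i^\mu\psi_{i'}^\mu\mid U_\mu]=U_\mu\big(\tau_i\one_{i=i'}-b/n\big).
\]
The conditional cumulant is a sum over the pairings of factors $\psi$ with equal upper index that connect the $l$ arguments. There is no such pairing unless $\sum\br_i$ is even. Split each covariance into a solid line $\tau_i\one_{i=i'}$ and a dashed line $-b/n$. Suppose there are $f$ dashed lines, and the solid lines divide the arguments into $t$ components. Let component $C$ have $l_C$ arguments and $e_C\ge l_C-1$ solid lines. The summation index is constant on each component, so the term is a monomial in the $U_\mu$ times
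\begin{equation}\label{e:wick}
n^{t-f-l}(-b)^f\prod_C\rho_{e_C-l_C}.
\end{equation}
Connectedness gives $t-f\le1$. A component with $e_C=l_C-1$ contributes $\rho_{-1}=1/b$. It carries $\sum_{i\in C}|\br_i|-2e_C\ge2$ ends of dashed lines, so there are at most $f$ such components. Hence \eqref{e:wick} has no negative power of $b$. Its weight is $f+\sum_Ce_C-l=\sum_i(|\br_i|/2-1)$. This proves (2) conditionally on the $U_\mu$. In the conditioning formula, a partition $\pi$ receives $n^{|\pi|-l}$ from its blocks and $n^{1-|\pi|}$ from Lemma \ref{l:scale}, up to regular functions of $1/n$. This proves (2).

Under the assumption of (3), a component with $e_C=l_C-1$ carries at least four dashed ends. So every term with $f\ge1$ is divisible by $b$. A partition with $|\pi|\ge2$ gives a product of at least two polynomials of positive weight. Neither can produce the monomial $\rho_l$. What remains is the number of connected pairings, which is $\kappa(\zeta^{\br_1},\dots,\zeta^{\br_l})$, times a moment of the $U_\mu$, which tends to $1$. For $l=1$, the terms with $f\ge1$ carry a factor $1/n$.
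\end{proof}

\subsection{Diagrams and Conclusion of (\ref{e:exp})}

By Proposition \ref{p:rep}, $\log Z=\sum_l n^l\kappa_l(H)/l!$. We call a term $\frac{(-b)^{m-1}}m\gamma_{\br_1}\cdots\gamma_{\br_m}S_\br$ of $H$ a \emph{node}, of order $m$ and degree $q=|\br|/2$. Using \eqref{e:lowS}, we discard the nodes with $|\br|=1$ and erase the factor $S_\br$ when $\br=2\be_\mu$. Thus $m\ge1$ and $q\ge1$.

The product formula writes $\log Z$ as a sum over \emph{diagrams}. A diagram is a list of nodes together with a partition of their factors into blocks. It defines a bipartite multigraph on nodes and blocks, with one edge for each factor, and this multigraph must be connected. We consider only diagrams with nonzero value. By independence, each block then consists only of $\gamma$'s or only of $S$'s.

Each node gives a factor $n$, and by Lemma \ref{l:blocks} each block $B$ gives $n^{1-|B|}$. The total power is $n$ if the multigraph is a tree, and at most $n^0$ otherwise. It multiplies a monomial in $s$ of degree $\sum_vq_v$ and a homogeneous polynomial of integer weight
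\begin{equation}\label{e:W}
W=\sum_{\text{nodes }v}\big((m_v-1)+(q_v-1)\big)+\sum_{\gamma\text{-blocks }B}(|B|-2).
\end{equation}
Since $D\ge n$, the coefficients of this polynomial are constants up to $O(1/n)$.

\subsubsection{Diagrams of weight zero}
Here all nodes have $m=q=1$ and all $\gamma$-blocks are pairs. The sum of these diagrams is $\log\E\exp(n\sum_{|\br|=2}\gamma_\br S_\br)$, with $Y$ replaced by the constant $y=D/(D-1)$. By \eqref{e:lowS}, it equals
\[
\frac{ny}4p_2+\log\E\exp\Big(\frac y2\sum_{\mu<\nu}s_\mu s_\nu\,n\langle u^\mu,u^\nu\rangle^2\Big).
\]
We have $ny=n+O(\eps)$. By \eqref{e:sphere} and the central limit theorem, the variables $\sqrt n\langle u^\mu,u^\nu\rangle$, $\mu<\nu$, converge in moments to independent standard Gaussians. The joint moments of their squares are rational in $n$, so the errors are $O(1/n)$. The sum is therefore
\[
\frac n4p_2-\frac12\sum_{\mu<\nu}\log(1-s_\mu s_\nu)+O(\eps+n^{-1})
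=\frac n4p_2+\sum_{k\ge1}\frac{p_k^2-p_{2k}}{4k}+O(\eps+n^{-1}).
\]
Comparison with \eqref{e:logZ} gives the terms $n\one_{\bk=(2)}+g_\bk$.

\subsubsection{Diagrams of positive weight}
Those that are not trees contribute $O(\sqrt\eps)$. In the trees, replacing the coefficients by their limits also costs $O(\sqrt\eps)$. The trees then sum to $n$ times a symmetric series in $s$, whose coefficients are universal polynomials in $b,\rho_1,\rho_2,\dots$. We define $a_\bk$ from this series through \eqref{e:logZ}. This proves \eqref{e:exp}, once we check below that only even weights occur, so that $a_\bk$ is a polynomial in $\eps$.

\subsubsection{Proof of parts (1) and (2)}
Fix a tree of positive weight and degree $K$. In each node and each block, the multi-indices of the factors add up to an even multi-index. So the factors whose index is not even form a subgraph with no vertex of degree one. In a tree, such a subgraph has no edges. Hence all indices are even, and the sum of the trees is a symmetric series in the $s_\mu^2$. This proves (1).

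Delete the $S$-blocks, and call the remaining components \emph{clusters}. Let $K_C=\sum_{v\in C}q_v$ be the degree of the cluster $C$. Since $C$ is a tree,
\[
\sum_{v\in C}(m_v-2)+\sum_{B\in C}(|B|-2)=-2 .
\]
Thus \eqref{e:W} becomes
\begin{equation}\label{e:WC}
W=\sum_C(K_C-2).
\end{equation}
By Lemma \ref{l:blocks}(1), the $\gamma$-factors of a cluster can be paired within blocks so that paired indices are equal. Then $K_C$ is the sum of $|\br|$ over these pairs, so it is even, and so is $W$. If $K_C=2$, the cluster consists of two nodes $\gamma_{2\be_\mu}$. These have no $S$-factor, so the cluster is the whole diagram and $W=0$, which is excluded. Hence every $K_C\ge4$, and \eqref{e:WC} gives
\begin{equation}\label{e:half}
W\ge K/2,\quad\text{with equality exactly when all }K_C=4 .
\end{equation}
This is the first claim of (2).

Suppose now that $\rho_j$ occurs in the value of the tree. It comes from an $S$-block of weight $\sum_v(q_v-1)\ge j$, where $v$ runs over the nodes adjacent to that block. These nodes lie in distinct clusters, because the diagram is a tree. For the same reason, each $\gamma$-factor of $v$ is paired with a factor of another node, so the cluster of $v$ has $K_C\ge2q_v$. By \eqref{e:WC}, $W\ge\sum_v(2q_v-2)\ge2j$. This is the second claim of (2).

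\subsection{The Leading Coefficient}

It remains to prove (3). By (2), $\theta_j$ involves only $\beta,h_1,\dots,h_j$. By \eqref{e:half}, it comes from the trees with $j$ clusters, each of degree four. Grouping the diagrams by clusters amounts to averaging over $\gamma$ first. So these trees sum to $n$ times the coefficientwise limit of $n^{j-1}\kappa_j(H_4)/j!$. Here $nH_4$ is the sum of the tree clusters of degree four with even indices, with their $S$-factors not yet averaged.

Put $T_{\mu\nu}=S_{2\be_\mu+2\be_\nu}$. There are three kinds of such clusters.
\begin{itemize}
\item Two nodes $\gamma_\br S_\br$ with $|\br|=4$, joined by a pair. They contribute $\frac12s^\br S_\br^2/\br!$ to $H_4$.
\item A node $-\frac b2\gamma_{2\be_\mu}\gamma_{2\be_\nu}T_{\mu\nu}$, paired with two leaves $\gamma_{2\be_\mu}$ and $\gamma_{2\be_\nu}$. Attaching a leaf replaces $\gamma_{2\be_\mu}$ by $s_\mu^2/2$.
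\item Four leaves in one block. Together they contribute $\frac1{2n}\cdot\frac2D\cdot(np_2/4)^2$.
\end{itemize}
Therefore
\[
H_4=\frac1{48}\sum_\mu s_\mu^4T_{\mu\mu}^2+\frac18\sum_{\mu<\nu}s_\mu^2s_\nu^2T_{\mu\nu}^2-\frac b8\sum_{\mu,\nu}s_\mu^2s_\nu^2T_{\mu\nu}+\frac{b^2}{16}p_2^2 .
\]
By Lemma \ref{l:blocks}(3), a singleton block replaces $T_{\mu\nu}$ by $\bar T_{\mu\nu}=\rho_1(1+2\cdot\one_{\mu=\nu})$. For $j=1$ all $S$-blocks are singletons, and
\[
H_4(\bar T)=\frac{\rho_1^2-2b\rho_1}{8}\,p_4+\frac{(\rho_1-b)^2}{16}\,p_2^2 .
\]
By \eqref{e:logZ}, this means
\begin{equation}\label{e:low}
a_{(4)}=\eps\,(h_1^2-2\beta h_1),\qquad a_{(2,2)}=2\eps\,(h_1-\beta)^2,
\end{equation}
which proves (3) for $j=1$.

Let $j\ge2$. The weight of an $S$-block now equals its size, and the block meets each cluster at most once. So $\rho_j$ occurs only if one block meets all $j$ clusters, and then all other $S$-blocks are singletons. By Lemma \ref{l:blocks}(3), the coefficient of $\rho_j$ is $\kappa_j(V)/j!$, where
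\[
V=\sum_{\mu\le\nu}\frac{\partial H_4}{\partial T_{\mu\nu}}(\bar T)\,\zeta_\mu^2\zeta_\nu^2=\frac{\rho_1-b}8\,Q^2,\qquad Q=\sum_\mu s_\mu^2\zeta_\mu^2 .
\]
We have $\kappa_m(Q)=2^{m-1}(m-1)!\,p_{2m}$. In the product formula for $\kappa_j(Q^2)$, only the partition with one block produces $p_{4j}$. By \eqref{e:logZ}, the coefficient of $\rho_j$ in $\eps^j\theta_j$ is
\[
8j\cdot\frac{2^{2j-1}(2j-1)!}{j!\,8^j}(\rho_1-b)^j=2\,(2j-1)!!\,(\rho_1-b)^j .
\]
This completes the proof of Theorem \ref{t:exp}. \qed

\section{Proof of Theorem \ref{t:clt}}

\subsection{Higher Cumulants and Linearization}

Let $\eps\le1$ and $l\ge2$. If all $k_i$ are even, Theorem \ref{t:exp}(2) gives
\begin{equation}\label{e:high}
\frac{n|a_\bk|}{\sigma_{k_1}\cdots\sigma_{k_l}}=O\big(\eps^{(k_3+\dots+k_l)/4}\big).
\end{equation}
Otherwise $a_\bk=0$. Hence all moments of the $X_k$ are bounded. If $\eps\to0$, the joint cumulants of order $l\ge3$ tend to $0$.

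By Lemma \ref{l:traces}, $t_k$ is a polynomial in $R_1/n,\dots,R_k/n$ with bounded coefficients. Expand it about the bounded point $(\E R_i/n)_i$. In every $L^p$ we have $(R_i-\E R_i)/n=O((1+\sqrt{n\eps})/n)$, and therefore
\begin{equation}\label{e:lin}
\Tr M_0^k=\text{constant}+\sum_{i\le k}\lambda_{ki}R_i+\mathcal E_k,\qquad\|\mathcal E_k\|_2=O(\eps+n^{-1}).
\end{equation}
The triangular matrix $(\lambda_{ki})$ is deterministic and bounded, and $\lambda_{kk}\to1$. So its inverse is bounded too.

\subsection{Lower Bound on the Covariance}

\begin{proposition}\label{p:lower}
Consider any degree sequence with $\eps\le1$. For all real $w_1,\dots,w_{2k}$ with $w_{2k}=1$,
\[
\sum_{i,i'\le2k}w_iw_{i'}\,a_{(i,i')}\ge2k^2(\rho_1-b)^2(\rho_2-b\rho_3)^{k-1}.
\]
\end{proposition}

\begin{proof}
Repeating the degree sequence many times changes neither side. So we let $n\to\infty$ with the degree distribution fixed. In this proof the degrees are bounded, and implied constants may depend on them and on the $w_i$. By \eqref{e:exp}, the left side is $\lim n^{-1}\Var(\sum w_iR_i)$. By \eqref{e:lin}, it is also $\lim n^{-1}\Var F$ for some $F=\sum_{i\le2k}w_i'\Tr M_0^i$ with bounded $w_i'$ and $w'_{2k}\to1$.

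A \emph{path} is a set of $k$ disjoint pairs of half-edges that joins distinct vertices $i_0,\dots,i_k$ in this order. For given vertices there are $d_{i_0}d_{i_k}\prod_{0<r<k}d_{i_r}(d_{i_r}-1)$ paths. Define
\[
z(\pi)=(\tau_{i_0}-b)\,\tau_{i_1}^2\cdots\tau_{i_{k-1}}^2\,(\tau_{i_k}-b),\qquad \Xi=\sum_{\text{paths }\pi\subset\cP}z(\pi).
\]
We have $\sum_id_i(\tau_i-b)=0$. Hence summing an end vertex over all but $O(1)$ vertices gives a factor $O(1)$ instead of $O(n)$. We claim that, uniformly over partial matchings $\fm$ of bounded size,
\begin{equation}\label{e:cond}
\E[\Xi\mid\fm\subset\cP]-\E\Xi=\sum_{\pi\subset\fm}z(\pi)+O(n^{-1}).
\end{equation}

Let $V(\fm)$ be the set of vertices touched by $\fm$. By the cancellation at an end vertex, the paths avoiding $V(\fm)$ contribute $O(1)$ to $\E\Xi$. Conditioning multiplies all their probabilities by the same factor $1+O(1/n)$. So they contribute $O(1/n)$ to the left side of \eqref{e:cond}.

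Divide the other paths into $O(1)$ classes, by fixing which positions lie in $V(\fm)$ and which half-edges are used there. On each class, the probability of $\pi\subset\cP$ is constant, with or without the conditioning. Both probabilities are $O(n^{-f})$, where $f$ is the number of edges of $\pi$ outside $\fm$. If $r$ positions lie outside $V(\fm)$, then $f\ge r$. If an end vertex lies outside $V(\fm)$, the class contributes $O(n^{r-1-f})=O(1/n)$. If both ends lie in $V(\fm)$ and $\pi\not\subset\fm$, then $f\ge r+1$, and the class again contributes $O(1/n)$. Finally, a path $\pi\subset\fm$ has conditional probability $1$ and unconditional probability $O(1/n)$. This proves \eqref{e:cond}.

Let $G=\sum_{\fm\subset\cP}c_\fm$, where $\fm$ runs over connected partial matchings of bounded size and the $c_\fm$ are bounded. The expected number of such $\fm\subset\cP$ is $O(n)$. The expected number of those containing a cycle, including a loop or a double edge, is $O(1)$. So \eqref{e:cond} gives
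\begin{equation}\label{e:cov}
\Cov(G,\Xi)=\E\sum_{\text{trees }\fm\subset\cP}c_\fm\sum_{\pi\subset\fm}z(\pi)+O(1).
\end{equation}
Both $\Xi$ and, up to an additive constant, $\Tr M_0^i$ have this form. For the trace, one sums over closed walks of length $i$, and a step between vertices $v,v'$ has weight $\sqrt{\tau_v\tau_{v'}}$. A closed walk on a tree that covers a path has length at least $2k$. Each path is covered by exactly $2k$ closed walks of length $2k$ on a tree, and each of them has weight $\tau_{i_0}\tau_{i_1}^2\cdots\tau_{i_{k-1}}^2\tau_{i_k}$. Moreover,
\[
\frac1D\sum_id_i(\tau_i-b)^2=\frac1D\sum_id_i\tau_i(\tau_i-b)=b(\rho_1-b),\qquad
\frac1D\sum_id_i(d_i-1)\tau_i^4=\rho_2-b\rho_3 .
\]
Put $\Lambda=\frac12(\rho_1-b)^2(\rho_2-b\rho_3)^{k-1}$. Since $Db^2=n$, formula \eqref{e:cov} yields
\[
\Var\Xi=n\Lambda+O(1),\qquad \Cov(\Tr M_0^i,\Xi)=2k\,n\Lambda\,\one_{i=2k}+O(1)\quad(i\le2k).
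\]
If $\Lambda=0$ there is nothing to prove. Otherwise, the Cauchy--Schwarz inequality gives $\lim n^{-1}\Var F\ge4k^2\Lambda$, as claimed.
\end{proof}

\subsection{Conclusion}

Let $\bd\in\cD$ and $\eps\le1/2$. Then $\delta\ge1/\eps\ge2$, so
\[
\rho_1-b\ge c\sqrt\eps,\qquad \rho_2-b\rho_3=\frac1n\sum_i\tau_i^2\Big(1-\frac1{d_i}\Big)\ge\frac{\rho_1^2}2\ge\frac{c^2\eps}2 .
\]
Consider the matrix $(\eps^{-(i+k)/4}a_{(i,k)})$, indexed by even $i,k\le K$. It is bounded by Theorem \ref{t:exp}(2). By Proposition \ref{p:lower}, it is positive definite and its successive Schur complements are bounded below by a positive constant. So its determinant, and hence its smallest eigenvalue, is bounded below. Since
\[
\Cov(X_i,X_k)=\frac{n\,a_{(i,k)}+2k\one_{i=k}}{\sigma_i\sigma_k}+o(1),
\]
the covariance matrix of $(X_1,\dots,X_K)$ is bounded above and below. Together with \eqref{e:high}, this proves the first part of the theorem.

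For the last statement, remove the constant term of $f_n$ and scale its coefficient vector to norm one. By \eqref{e:lin}, $\Tr f_n(M)$ equals a constant plus $\sum_iw_i\sigma_iX_i$ plus an error tending to $0$ in $L^2$, where $|w|\asymp1$. The linear part has variance of order $\sum_iw_i^2\sigma_i^2$, which is bounded below. After standardization it is a bounded linear combination of the $X_i$, so its cumulants of order at least three tend to $0$. \qed

\begin{remark}\label{r:regular}
For regular sequences, $a_\bk=0$ whenever $l\ge2$. Indeed, for fixed $d$, the trace $\Tr M_0^k$ differs from a constant by at most a multiple of the number of cycles of length at most $k$, and this number has bounded moments. By Lemma \ref{l:traces}, the centered $R_k$ have bounded moments too, so the term of order $n$ in \eqref{e:exp} vanishes. Consequently, for regular sequences with $d\to\infty$ at any rate, the $R_k-\E R_k$ converge to independent $N(0,2k)$ variables.
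\end{remark}

\section{Proof of Theorems \ref{t:est} and \ref{t:test} and Corollary \ref{c:sharp}}

\subsection{Proof of Theorem \ref{t:est}}

The numbers $\eps$ and $\beta$ are the same for all members of $\cD$. Write $\Psi_j(h)=\eps^{-j}a_{(4j)}$, viewed as a function of $h=(h_1,h_2,\dots)$. Since $\sigma_{4j}=n\eps^j\eta_j$, Theorem \ref{t:exp} gives
\begin{equation}\label{e:obs}
\Big\|\frac{R_{4j}}{n\eps^j}-\Psi_j(h)\Big\|_2=O(\eta_j).
\end{equation}

\begin{lemma}\label{l:stab}
If $\eps$ is small enough in terms of $c$ and $J$, then for all $\bd,\bd'\in\cD$ and $j\le J$,
\[
|h_j-h_j'|=O\Big(\eta_j\max_{i\le J}\frac{|\Psi_i(h)-\Psi_i(h')|}{\eta_i}+\eps^{J+1-j}\Big).
\]
\end{lemma}

\begin{proof}
We have $\Psi_i(h)-\Psi_i(h')=\sum_l\Gamma_{il}(h_l-h_l')$, where $\Gamma_{il}$ is the average of $\partial\Psi_i/\partial h_l$ over the segment from $h'$ to $h$. The inequality $h_1-\beta\ge c$ holds along this segment. By Theorem \ref{t:exp}(2) and (3),
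\[
\Gamma_{il}=O\big(\eps^{(l-i)_+}\big),\qquad\Gamma_{ii}\ge2c^i-O(\eps).
\]
So the determinant of $\Gamma=(\Gamma_{il})_{i,l\le J}$ is bounded below. In Cramer's formula for $(\Gamma^{-1})_{ji}$ with $i\ne j$, every term of the cofactor contains a chain $\Gamma_{jl_1}\Gamma_{l_1l_2}\cdots\Gamma_{l_mi}$ with $m\ge0$. Hence $(\Gamma^{-1})_{ji}=O(\eps^{(i-j)_+})$. The variables $h_l$ with $l>J$ contribute $O(\eps^{J+1-i})$ to the $i$-th equation. Therefore
\[
|h_j-h_j'|=O\Big(\sum_{i\le J}\eps^{(i-j)_+}\big(|\Psi_i(h)-\Psi_i(h')|+\eps^{J+1-i}\big)\Big).
\]
The lemma follows, because $\eps^{(i-j)_+}\eta_i\le\eta_j$ and $\eps^{(i-j)_+}\eps^{J+1-i}\le\eps^{J+1-j}$.
\end{proof}

Let $\hat h$ be the vector of inverse moments of a sequence in the finite set $\cD$ that minimizes
\[
\max_{i\le J}\frac1{\eta_i}\Big|\frac{R_{4i}}{n\eps^i}-\Psi_i(\hat h)\Big| .
\]
By Lemma \ref{l:traces}, it depends only on the allowed data. The true sequence is a competitor, so \eqref{e:obs} and the triangle inequality show that $\max_{i\le J}|\Psi_i(\hat h)-\Psi_i(h)|/\eta_i$ is bounded in $L^2$. Lemma \ref{l:stab} gives the stated bound. If $n\eps^{J+1}\le1$, then $\eps^{J+1-j}\le\eta_j$. \qed

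\subsection{Proof of Theorem \ref{t:test}}

We start with (2). Choose a fixed $J\ge j$ with $n\eps^{J+1}\le1$. By Lemma \ref{l:stab}, there is $i=i(n)\le J$ with $|\Psi_i(h)-\Psi_i(h')|/\eta_i\to\infty$. By \eqref{e:obs} and Chebyshev's inequality, we may take
\[
f=\pm\Big(\frac{R_{4i}}{n\eps^i}-\frac{\Psi_i(h)+\Psi_i(h')}2\Big).
\]

We turn to (1). Let $\bk$ have even entries with sum $|\bk|$. For every $j$,
\[
n\eps^{\max(|\bk|/4,\,j)}\eta_j\le1+\sqrt n\,\eps^{|\bk|/4}\le\sigma_{k_1}\cdots\sigma_{k_l}.
\]
Theorem \ref{t:exp}(2) and the hypothesis then give $n|a_\bk-a_\bk'|=o(\sigma_{k_1}\cdots\sigma_{k_l})$. Let $K$ bound the degrees of the polynomials, and define $X=(X_1,\dots,X_K)$ using the means under $\p$. By \eqref{e:exp}, each joint cumulant of $X$, including the mean, differs by $o(1)$ under $\p$ and $\p'$. By Theorem \ref{t:clt}, every subsequence has a further subsequence along which $X$ converges under both laws, in distribution and in moments, to the same nondegenerate Gaussian vector $X^\infty$. It suffices to argue along such subsequences.

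By Lemma \ref{l:traces}, a spectral polynomial of degree at most $K$ is a polynomial of degree at most $K$ in $X$. For the first assertion we may assume that $f$ is nonconstant, has no constant term as a polynomial in $X$, and has a coefficient vector of norm one. Along a further subsequence it converges to a nonconstant polynomial $f^\infty$. Then $\E f-\E'f\to0$, while $\Var f\to\Var f^\infty(X^\infty)>0$.

For the second assertion we may assume that no $f_i$ is zero. Scale each coefficient vector to norm one, and pass to nonzero limits $f_i^\infty$. The vector $(f_i)_{i\le m}$ converges in distribution to $(f_i^\infty(X^\infty))_{i\le m}$ under both laws. Each coordinate of the limit is almost surely nonzero, so the two probabilities have the same limit. \qed

\subsection{Proof of Corollary \ref{c:sharp}}

We use the standard device of matching moments by a finite difference. Let $N=\lfloor2(n-1)/((j+1)(j+2))\rfloor$. To form $\bd$, take $Nj(j+1)/2$ vertices of degree $\delta$, and $N$ vertices of each degree $2\delta,\dots,(j+2)\delta$. These vertices have average degree $2\delta$. At least one and at most $O(1)$ vertices remain, and we give them degrees at least $2\delta$ that bring the total to $D$. Then
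\[
h_1=\frac j{j+2}+\frac2{(j+1)(j+2)}\sum_{m=2}^{j+2}\frac1m+o(1)\ge\frac{11}{18}-o(1),
\]
so $h_1-\beta\ge1/9-o(1)$.

For $1\le m\le j+2$, let $z_m=(-1)^m\binom{j+1}{m-1}m^{j-1}$. Up to sign, $\sum_mz_mm^{-l}$ is the $(j+1)$-st finite difference of $m^{j-1-l}$. It vanishes for $-1\le l\le j-1$ and equals $\pm1/(j+2)$ for $l=j$. Form $\bd'$ by changing the number of vertices of degree $m\delta$ by $\lceil c_0nr_n\rceil z_m$. This preserves $n$ and $D$, and $\bd'\in\cD$ if the constant $c_0=c_0(j)>0$ is small. We have $h_l=h_l'$ for $l<j$ and $|h_j-h_j'|\asymp r_n$. For $l\ge j$ we have $h_l-h_l'=O(r_n)=o(\eta_l)$. So Theorem \ref{t:test}(1) applies. \qed

\section{Verification in Low Orders}

We record three checks of the expansion by direct calculation. They are not used in the proofs.

First, $\E A_{ii}=d_i(d_i-1)/(D-1)$ and $R_1=\frac n{n-1}\Tr M_0$ give $\E R_1=-bD/(D-1)$. The only diagrams of degree one consist of a node $-\frac b2\gamma_{\be_\mu}^2$ with its two factors paired. They sum to $-\frac b2p_1\E Y$, which by \eqref{e:logZ} gives the same value exactly.

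Second, by \eqref{e:low}, the limiting fourth moment for a fixed degree distribution is
\[
2+a_{(4)}=2-\frac1\omega+\omega\Big(\frac1n\sum_i\frac1{d_i}-\frac1\omega\Big)^2 .
\]
After rescaling, this is the formula of \cite{DM}.

Third, the monomial $\rho_1^2\rho_2$ in the eighth moment comes from closed walks that cross each of two adjacent edges four times. There are six such shapes: three start at the middle vertex and three start at an end. This agrees with the constant $2\cdot3!!$ in Theorem \ref{t:exp}(3).

\appendix
\section{Proof of Lemma \ref{l:scale}}\label{a:scale}

Both moment sequences have the form $\phi(k)=\prod_{i<k}(1+z\ell(i))^{-1}$, where $\ell$ is a fixed affine function and $z$ is $1/D$ or $1/n$. The cumulants are therefore rational in $z$. Let $\nabla$ be the forward difference in $k$. The coefficient of $z^r$ in $\nabla\log\phi(k)=-\log(1+z\ell(k))$ is a polynomial of degree $r$ in $k$. Hence $\nabla^m\log\phi(0)=O(z^{m-1})$. Define $x_m$ by $\log(1+x_m)=\nabla^m\log\phi(0)$, so that $x_m=O(z^{m-1})$. Newton's formula gives, for every finite set $E$,
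\[
\phi(|E|)=\prod_{\emptyset\ne B\subseteq E}(1+x_{|B|}).
\]
Expand the factors with $|B|\ge2$. The result is a sum over hypergraphs on $E$, with weights that are multiplicative over connected components. So the $l$-th cumulant is $(1+x_1)^l$ times the sum of $\prod_Bx_{|B|}$ over the connected hypergraphs on $l$ points. A connected hypergraph has $\sum_B(|B|-1)\ge l-1$, so the cumulant is $O(z^{l-1})$.

The values of $y_1(0)$ and $y_2(0)$ follow from $\E Y=D/(D-1)$ and $\kappa_2(Y)=2D^2/((D-1)^2(D-3))$. For $l$ monomials in independent copies of $U$, apply the product formula. Each block $B$ gives $n^{1-|B|}$ times a regular function of $1/n$, and connecting the $l$ monomials requires $\sum_B(|B|-1)\ge l-1$. \qed

\end{document}
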